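# Chaos-Free Networks with Moderate Forget-Gate Loops and No Input-Gate Loops are Incrementally Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chaos-Free Network (CFN) is a gated Recurrent Neural Network (RNN). It is known to satisfy Incremental Input-to-State Stability (δISS) for all input weights and biases when both of its recurrent matrices vanish, a case called the Decoupled-Gate Network (DGN). This paper studies how much recurrence is compatible with that guarantee. First, we prove δISS at any depth, even for unbounded inputs, under two conditions on each layer: no input-gate connection lies on a cycle, and the forget-gate matrix satisfies $\rho(|R_f|)\le 4$. Second, we show that the cycle condition is necessary for the guarantee, however small the weights on the cycle are. Third, for bounded inputs, we replace the constant 4 by thresholds in $[4,361/90]$ defined by a scalar optimization problem. The resulting test is necessary and sufficient for a single layer with free input dimension, provided that $R_f$ is nonnegative up to row and column signs or that the weights are specified by entrywise bounds. Finally, when the forget gate is at most $\bar\sigma_f$, we raise the certified size of input-gate loops from order $1-\bar\sigma_f$ to the optimal order $\sqrt{1-\bar\sigma_f}$.

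## I. Introduction

Gated Recurrent Neural Networks (RNNs) are common models in nonlinear system identification. Their use in observers and predictive controllers often relies on *Incremental Input-to-State Stability* (δISS), which requires the model to forget its initial state and to respond similarly to similar inputs. Sufficient norm conditions for δISS are available for Long Short-Term Memory networks [3], Gated Recurrent Units [4], and Minimal Gated Units [5]. For networks without gates, contraction theory provides direct parametrizations [6] and sharp matrix inequalities [7]. The *Chaos-Free Network* (CFN) of Laurent and von Brecht [2] is a simple gated architecture whose state decays to zero in the absence of forcing.

The closest work to ours is that of De Carli, Previtali, Mazzoleni, and Previdi [1]. They derive a sufficient δISS condition for the CFN, which forces both recurrent matrices to shrink as the forget gate approaches one. They then set these matrices to zero and prove that the resulting *Decoupled-Gate Network* (DGN) is δISS under bounded inputs, whatever its other parameters are. They do not determine whether full decoupling is needed, and they give no example of a CFN that fails to be δISS.

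In this work, we show that the two gates behave very differently. First, the forget gate can remain fully recurrent, with a Perron root up to 4, and the input gate can keep every connection that closes no cycle. The network is then δISS for all input weights and biases, without any bound on the input. Second, a single input-gate connection on a cycle destroys this guarantee, because suitable input weights and biases produce an instability under an input of period two. Third, we find the exact forget-gate threshold for a single layer with bounded inputs of free dimension, under a sign condition or for entrywise weight bounds. Finally, we weaken the parameter-dependent condition of [1] to one of optimal order.

The proofs borrow differential analysis and state-dependent metrics from contraction theory [8], and the cascade argument from input-to-state stability [9], [10]. The use of the Perron root of an absolute matrix, with units updated one at a time, follows the theory of asynchronous iterations of Chazan and Miranker [11].

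Section II fixes the notation and states the problem. Section III recalls the CFN and defines its gate graph and forget-gate threshold. Section IV presents the stability results, Section V compares the bounds numerically, and Section VI concludes.

## II. Preliminaries and problem statement

### A. Notation and preliminaries

We write $\|\cdot\|$ for the infinity norm, $\rho(\cdot)$ for the spectral radius, $\circ$ for the Hadamard product, and $\boldsymbol e_j$ for the $j$-th basis vector. Absolute values and inequalities of vectors and matrices are entrywise. The sigmoid $\sigma(x)=(1+e^{-x})^{-1}$ and $\phi=\tanh$ act componentwise. For $\boldsymbol p>0$, let $\|\boldsymbol x\|_{[p]}:=\max_j|x_j|/p_j$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones [10].

We use the following Perron–Frobenius facts for a square matrix $M\ge0$ [12].

- If $M$ is irreducible or $1\times1$, then $M\boldsymbol p=\rho(M)\boldsymbol p$ for some $\boldsymbol p>0$, called a Perron vector.
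- If $\rho(M)<\lambda$, then $M\boldsymbol p\le\lambda\boldsymbol p$ for some $\boldsymbol p>0$.
- If $M\boldsymbol p>\boldsymbol p>0$, then $\rho(M)>1$.

### B. Problem statement

Consider a system with state $\boldsymbol x_k$ and input $\boldsymbol u_k\in\mathcal U$ that leaves a set $\mathcal X$ forward invariant.

**Definition 1 (δISS [13], [1]).** The system is δISS in $\mathcal X$ with respect to $\mathcal U$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two trajectories starting in $\mathcal X$ satisfy, for all $k\in\mathbb N$,

$$\|\boldsymbol x_k-\boldsymbol x'_k\|\le\beta(\|\boldsymbol x_0-\boldsymbol x'_0\|,k)+\gamma\Big(\max_{0\le z<k}\|\boldsymbol u_z-\boldsymbol u'_z\|\Big).\tag{1}$$

It is *exponentially* δISS if one can take $\beta(s,k)=C\lambda^ks$ and $\gamma(s)=Cs$ with $\lambda\in(0,1)$.

Our goal is to find the recurrent weights for which a CFN satisfies (1) regardless of its other parameters.

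## III. Chaos-free networks and their gate loops

### A. The CFN and the DGN

A CFN is a stack of $L$ layers, whose widths may differ. Omitting the layer index, a layer with $n$ units evolves as

$$\boldsymbol h_{k+1}=\boldsymbol f_k\circ\phi(\boldsymbol h_k)+\boldsymbol i_k\circ\boldsymbol c_k,\tag{2}$$

where the forget gate, input gate, and candidate state are

$$\boldsymbol f_k=\sigma(W_f\tilde{\boldsymbol u}_k+R_f\boldsymbol h_k+\boldsymbol b_f),\quad \boldsymbol i_k=\sigma(W_i\tilde{\boldsymbol u}_k+R_i\boldsymbol h_k+\boldsymbol b_i),\quad \boldsymbol c_k=\phi(W_c\tilde{\boldsymbol u}_k+\boldsymbol b_c).$$

The layer input $\tilde{\boldsymbol u}_k$ is $\boldsymbol u_k\in\mathbb R^{n_u}$ for the first layer and $\boldsymbol h^{(l-1)}_{k+1}$ for layer $l>1$. We call $R_f,R_i$ the recurrent weights and $W_f,W_i,W_c$ the input weights. The set $\mathcal H$ of network states with all components in $[-2,2]$ is forward invariant for every input. From now on, $\mathcal U:=[-1,1]^{n_u}$.

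**Definition 2 (Unconditional δISS).** The recurrent weights of a CFN are *unconditionally δISS* if the network is δISS in $\mathcal H$ with respect to $\mathcal U$ for every $n_u\ge1$ and all input weights and biases.

For each layer, let

$$\omega:=\|[\,2W_f\ \ 2R_f\ \ \boldsymbol b_f\,]\|,\qquad\bar\sigma_f:=\sigma(\omega),\qquad\bar\phi:=\phi(\|[\,2W_c\ \ \boldsymbol b_c\,]\|).$$

For states in $\mathcal H$ and inputs in $\mathcal U$, we have $\|\boldsymbol f_k\|\le\bar\sigma_f$ and $\|\boldsymbol c_k\|\le\bar\phi$. Since $1-\bar\sigma_f=(1+e^\omega)^{-1}$, the sufficient condition of [1, Theorems 2 and 4] is that every layer satisfy

$$\tfrac14(1+e^{\omega})\big(\|R_f\|+\bar\phi\,\|R_i\|\big)<1.\tag{3}$$

The only weights that satisfy (3) for all input weights and biases are $R_f=R_i=0$. This is the DGN of [1, Theorem 5].

### B. The gate graph

The *gate graph* of a layer has the units as vertices. It has a *forget edge* $m\to j$ if $[R_f]_{jm}\ne0$, and an *input edge* $m\to j$ if $[R_i]_{jm}\ne0$. Cycles may use both kinds of edge, and self-loops count as cycles. We call the strongly connected components *blocks*.

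**Condition (I).** No input edge lies on a cycle.

Under (I), for every block $B$, the submatrix $R_i[B,B]$ vanishes and $|R_f[B,B]|$ is irreducible or $1\times1$.

We call $R_f$ *balanced* if $R_f=S|R_f|S'$ for diagonal matrices $S,S'$ with entries $s_j,s'_j\in\{\pm1\}$. Nonnegative, nonpositive, and diagonal matrices are balanced.

### C. The forget-gate threshold

Consider a unit with forget gate $f$ and with $t=|\phi(h)|$. The sensitivities of $f\phi(h)$ to $h$ and to the gate preactivation have magnitudes

$$a(f,t):=f(1-t^2),\qquad b(f,t):=f(1-f)t.$$

A *schedule* is a finite sequence $\{(f_k,t_k)\}_{k=0}^{N-1}$ with

$$f_k\in(0,1),\qquad t_0=0,\qquad 0\le t_{k+1}<\phi(1+f_kt_k).$$

Schedules are the sequences that (2) allows a unit to follow from $h=0$. Write $a_k=a(f_k,t_k)$ and $b_k=b(f_k,t_k)$. Given a self-weight $d\ge0$ and an external weight $w\ge0$, set

$$v_0=1,\qquad v_{k+1}=(a_k+d\,b_k)v_k+w\,b_k.\tag{4}$$

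The pair $(d,w)$ is *safe* if $v_N\le1$ for every schedule. Define

$$\kappa(d):=\sup\big\{r\ge0:\ (\min\{d,r\},\max\{r-d,0\})\text{ is safe}\big\}.$$

Since $v_N$ is continuous and nondecreasing in $(d,w)$,

$$(d,w)\text{ is safe}\iff d+w\le\kappa(d).\tag{5}$$

The function $\kappa$ is the same for all networks, and it is nearly constant.

**Proposition 1 (Range of the threshold).** *For all $d\ge0$, $\;4\le\kappa(d)\le361/90<4.012$.*

**Condition (F).** $\rho(K^{-1}|R_f|)\le1$, where $K:=\operatorname{diag}\big(\kappa(|[R_f]_{jj}|)\big)$.

By Proposition 1, (F) holds if $\rho(|R_f|)\le4$ and fails if $\rho(|R_f|)>361/90$.

## IV. Stability properties

The proofs of all statements are collected in the Appendix.

### A. Stability for all input weights and biases

**Theorem 1 (δISS without full decoupling).** *Suppose that every layer satisfies (I) and $\rho(|R_f|)\le4$. Then, for all input weights and biases, the $L$-layer CFN is δISS in $\mathcal H$ with respect to $\mathbb R^{n_u}$.*

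Theorem 5 of [1] is the case $R_f=R_i=0$ with inputs restricted to $\mathcal U$.

**Remark 1.** Theorem 1 needs no constrained training. Take $R_i=0$ and $R_f=4PAP^{-1}/\max\{1,\|A\|\}$, with $P=\operatorname{diag}(e^{\xi_j})$. Then $\rho(|R_f|)\le4$ for all $A\in\mathbb R^{n\times n}$ and $\boldsymbol\xi\in\mathbb R^n$.

No smallness assumption on the recurrent weights can replace Condition (I).

**Theorem 2 (Instability of input-gate loops).** *Suppose that some layer violates (I). Then, for every $n_u\ge1$, there are input weights, biases, and a 2-periodic input in $\mathcal U$ for which the CFN has a Lyapunov-unstable 2-periodic trajectory. That CFN is not δISS.*

**Theorem 3 (Exact forget-gate threshold).**

*(a) If every layer satisfies (I) and (F), then, for all input weights and biases, the CFN is exponentially δISS in $\mathcal H$ with respect to $\mathcal U$.*

*(b) If $L=1$ and $R_f$ is balanced, then $(R_f,R_i)$ is unconditionally δISS if and only if (I) and (F) hold.*

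*(c) For any $L$ and $n_u$, if some layer has a balanced $R_f$ with $\rho(|R_f|)>361/90$, then the CFN is not δISS with respect to $\mathcal U$ for suitable input weights and biases.*

For tests that use only the magnitudes of the weights, the sign restriction disappears.

**Corollary 1 (Entrywise bounds and zero patterns).** *Let $L=1$ and $M_f,M_i\ge0$. All pairs with $|R_f|\le M_f$ and $|R_i|\le M_i$ are unconditionally δISS if and only if $(M_f,M_i)$ satisfies (I) and (F). A zero pattern of $(R_f,R_i)$ guarantees unconditional δISS for all values of its free entries if and only if its gate graph is acyclic.*

### B. Extension to networks with input-gate loops

By Theorem 2, a certificate that allows input-gate loops must involve the other parameters. The next result gives the optimal order of its dependence on $\omega$.

**Theorem 4 (Square-root margin).**

*(a) The CFN is exponentially δISS in $\mathcal H$ with respect to $\mathcal U$ if every layer satisfies*

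$$\rho\big(\tfrac14|R_f|+g\,|R_i|\big)<1,\qquad g:=\min\big\{1+e^{\omega/2},\ \tfrac14\bar\phi\,(1+e^{\omega})\big\}.\tag{6}$$

*Condition (3) implies (6).*

*(b) Let $L=n=n_u=1$, $R_f=W_f=0$, and $b_f=\omega$. For large $\omega$, there is $q(\omega)=(2+o(1))e^{-\omega/2}$ such that, whenever $R_i>q(\omega)$, the CFN is not δISS with respect to $\mathcal U$ for suitable $W_i,W_c,b_i,b_c$.*

In the setting of (b), part (a) certifies $|R_i|<(1+e^{\omega/2})^{-1}$ for all $W_i,W_c,b_i,b_c$. As $\omega\to\infty$, this bound is asymptotic to $\sqrt{1-\bar\sigma_f}$ and is optimal within a factor $2+o(1)$.

## V. Numerical examples

### A. Forget-gate recurrence

Since $\omega\ge2\|R_f\|$, Condition (3) forces $\|R_f\|<0.75$ even if all other parameters vanish. For $\omega=10$, it forces $\|R_f\|<1.9\cdot10^{-4}$. With $R_i=0$, Theorem 1 allows $\rho(|R_f|)\le4$ for every $\omega$.

### B. Input-gate recurrence

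The table evaluates the bounds on $R_i>0$ for the single unit of Theorem 4(b). The certified bounds are those valid for all $W_i,W_c,b_i,b_c$. The last column is formula (12) of the Appendix, rounded up.

| $e^{\omega}$ | Certified by (3) below | Certified by (6) below | Can be destabilized above |
|---|---|---|---|
| $10^2$ | $4/101$ | $1/11$ | $0.251$ |
| $10^4$ | $4/10001$ | $1/101$ | $0.0205$ |
| $10^6$ | $4/1000001$ | $1/1001$ | $0.00201$ |

## VI. Conclusion

The guarantee of the DGN extends to CFNs with $\rho(|R_f|)\le4$ and no input-gate loops, and it holds for unbounded inputs. Every input-gate loop is incompatible with unconditional δISS, although loops of order $\sqrt{1-\bar\sigma_f}$ are tolerated once the forget gate is bounded by $\bar\sigma_f$.

Conditions (I) and (F) are exact for a single layer with balanced $R_f$ or with entrywise weight bounds. For an individual unbalanced $R_f$, we have shown that (I) is necessary, but not that (F) is. For balanced $R_f$ in deeper layers, or with a fixed input dimension, the threshold is located only within $[4,361/90]$. Whether the additional recurrence improves identification accuracy remains to be tested.

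## Appendix: Proofs

### Auxiliary results

The Jacobian of (2) with respect to $\boldsymbol h_k$ has rows

$$J_k[j,:]=a_{j,k}\,\boldsymbol e_j^\top+f_{j,k}(1-f_{j,k})\phi(h_{j,k})\,R_f[j,:]+\zeta_{j,k}\,R_i[j,:].\tag{7}$$

Here $t_{j,k}:=|\phi(h_{j,k})|$, $a_{j,k}:=a(f_{j,k},t_{j,k})$, and $\zeta_{j,k}:=i_{j,k}(1-i_{j,k})c_{j,k}$. The coefficient of $R_f[j,:]$ has magnitude $b_{j,k}:=b(f_{j,k},t_{j,k})$. Both $J_k$ and the Jacobian with respect to $\tilde{\boldsymbol u}_k$ are globally bounded.

We order the blocks of the network layer by layer, and topologically within each layer. Each block is then driven only by the input and by earlier blocks, and $J_k$ is block triangular. The letter $C$ denotes constants that may depend on the parameters but not on the trajectory.

**Lemma 1 (Cascades).** *Let $s\ge0$, $\beta\in\mathcal{KL}$, and $\gamma\in\mathcal K_\infty$. Suppose that nonnegative sequences $D^1,\dots,D^m$ satisfy, for all $k\ge k_0\ge0$,*

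$$D^\nu_k\le\beta(D^\nu_{k_0},k-k_0)+\gamma\Big(s+\max_{\mu<\nu,\ k_0\le z\le k}D^\mu_z\Big),$$

*where an empty maximum is zero. Then $\max_\nu D^\nu_k\le\beta'(\max_\nu D^\nu_0,k)+\gamma'(s)$, with $\beta'\in\mathcal{KL}$ and $\gamma'\in\mathcal K_\infty$ depending only on $\beta,\gamma,m$. If $\beta,\gamma$ have the exponential form of Definition 1, so do $\beta',\gamma'$.*

*Proof.* This is the standard argument of [9], [10]. Let $D:=\max_\nu D_0^\nu$, and assume the claim for the first $\nu-1$ sequences. Taking $k_0=0$ gives

$$\sup_kD^\nu_k\le X:=\beta(D,0)+\gamma\big(s+\beta'(D,0)+\gamma'(s)\big).$$

Taking $k_0=\lfloor k/2\rfloor$ then gives

$$D_k^\nu\le\beta(X,\lceil k/2\rceil)+\gamma\big(s+\beta'(D,\lfloor k/2\rfloor)+\gamma'(s)\big).$$

The terms in $D$ and $s$ separate through $\psi(x+y)\le\psi(2x)+\psi(2y)$, valid for nonnegative increasing $\psi$. Each step preserves the exponential form. ∎

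We apply Lemma 1 with $s=\sup_z\|\boldsymbol u_z-\boldsymbol u'_z\|$. By causality, the supremum can then be restricted to $z<k$, as in (1).

**Lemma 2 (One unit).** *Let $f\in(0,1)$ and $t\in[0,1)$.*

*(a) We have $4b\le1-a$. If $t\le\phi(2)$, then $4b\le(1-e^{-8})(1-a)$.*

*(b) Let $y,y'\ge0$ and $Q:=y\,a+y'b$. If $Q(f,t)\ge y$ and $Q(f,t)>0$, then $(f,t)$ is not a local maximizer of $Q$ on $(0,1)\times[0,1)$.*

*Proof.* (a) Expanding both sides shows that

$$t(1-a)-(1+t)^2b=t(1-f-ft)^2\ge0.$$

Hence $4b\le(1-a)\,4t/(1+t)^2$, and $4t/(1+t)^2=1-e^{-4\operatorname{artanh}t}$.

(b) If $t=0$, then $Q=fy$ is either zero or less than $y$. Thus $t>0$, and at a local maximizer both partial derivatives vanish:

$$(1-f)y'=2ty,\qquad(1-t^2)y+(1-2f)ty'=0.$$

If $y=0$, then $y'=0$ and $Q=0$. Otherwise these equations give $f=(1+t^2)/(1+3t^2)$ and $Q=y(1+t^2)^2/(1+3t^2)<y$. Both cases contradict the hypotheses. ∎

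A *$P$-periodic orbit* of a layer is a $P$-periodic sequence $(\boldsymbol h_k,\boldsymbol f_k,\boldsymbol i_k,\boldsymbol c_k)$ that satisfies (2) with $\boldsymbol f_k,\boldsymbol i_k\in(0,1)^n$ and $\boldsymbol c_k\in(-1,1)^n$. Given $\boldsymbol h_k$ and $\boldsymbol f_k$, suitable $\boldsymbol i_k,\boldsymbol c_k$ exist whenever $\|\boldsymbol h_{k+1}-\boldsymbol f_k\circ\phi(\boldsymbol h_k)\|<1$.

**Lemma 3 (Realization of unstable orbits).** *Fix all recurrent weights. Suppose that a layer has a $P$-periodic orbit whose matrices (7) satisfy $\rho(J_{P-1}\cdots J_0)>1$. Assume either that $P\le2$, or that $L=1$ and $n_u=P$. Then, for suitable input weights, biases, and a $P$-periodic input in $\mathcal U$, the orbit is part of a Lyapunov-unstable $P$-periodic trajectory of the CFN. In particular, the CFN is not δISS.*

*Proof.* Suppose that a layer receives a $P$-periodic input with affinely independent values $\tilde{\boldsymbol u}_0,\dots,\tilde{\boldsymbol u}_{P-1}$. Then there are affine maps sending $\tilde{\boldsymbol u}_k$ to

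$$\sigma^{-1}(\boldsymbol f_k)-R_f\boldsymbol h_k,\qquad\sigma^{-1}(\boldsymbol i_k)-R_i\boldsymbol h_k,\qquad\phi^{-1}(\boldsymbol c_k).$$

Their coefficients are input weights and biases that realize any prescribed $P$-periodic orbit. It remains to supply such layer inputs.

- If $L=1$ and $n_u=P$, let $\boldsymbol u_k$ run through the basis vectors.
- If $P=1$, use a constant input and give the other layers an orbit with $\boldsymbol h=0$.
- If $P=2$, use $\boldsymbol u_k=(-1)^k\boldsymbol e_1$. Give each earlier layer an orbit whose units alternate between $0$ and $1/2$, so that it passes on two distinct values. Keep later layers at zero by setting $W_c=0$ and $\boldsymbol b_c=0$.

The period map of the chosen layer is smooth and has a fixed point in $(-2,2)^n$ at which its Jacobian has spectral radius above one. By Lyapunov's indirect method, this fixed point is unstable. With equal inputs, however, (1) implies Lyapunov stability. ∎

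The last lemma shows that finite weights turn the non-strict inequality defining safety into strict contraction.

**Lemma 4 (Strict contraction).** *Let $(d,w)$ be safe and $\varepsilon\in(0,1/2)$. There are $k_0$, $C$, and $\lambda,\mu\in(0,1)$ with the following property. If $f_k\in[\varepsilon,1-\varepsilon]$, $t_k\in[0,1)$, and $t_{k+1}\le\phi(1-\varepsilon+f_kt_k)$ for all $k$, then, for all $k\ge k_1\ge k_0$,*

$$\Phi(k,k_1):=\prod_{z=k_1}^{k-1}(a_z+d\,b_z)\le C\lambda^{k-k_1},\qquad y_k:=\sum_{z=k_1}^{k-1}\Phi(k,z+1)\,w\,b_z\le\mu.$$

*Proof. Step 1: embedding in schedules.* The map $T(t)=\phi(1+t)$ is an increasing contraction of $[0,1]$, with a fixed point $t^*<1$. We have $t_k\le T^k(1)$, and therefore

$$t_{k+1}\le\phi(1-\varepsilon+T^k(1))\longrightarrow\phi(1-\varepsilon+t^*)<t^*.$$

Thus $t_k\le\tau<t^*$ for $k\ge k_0$, where $\tau$ and $k_0$ depend only on $\varepsilon$. Choose $\eta\in(0,\varepsilon)$ such that $\tau+\eta<t^*$ and

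$$\phi(1-\varepsilon+x)+\eta<\phi(1+x-2\eta)\qquad\text{for all }x\in[0,1].$$

For $(f,t)\in Z:=[\varepsilon,1-\varepsilon]\times[0,\tau]$, let $\mathcal N(f,t)$ be the set of pairs $(f',t')$ with $|f'-f|\le\eta$, $|t'-t|\le\eta$, and $t'\ge0$.

Since $T^k(0)\to t^*$, there is a schedule whose last pair satisfies $\phi(1+ft)>\tau+\eta$: take its gates close to one and its values of $t$ close to the iterates $T^k(0)$. Fix this schedule, and let $\bar v>0$ be its final value in (4). Append to it arbitrary pairs $(f'_z,t'_z)\in\mathcal N(f_z,t_z)$, for $k_1\le z<k$. Because $f'_zt'_z\ge f_zt_z-2\eta$, the result is again a schedule. Safety gives

$$\bar v\,\Phi'(k,k_1)+y'_k\le1,\tag{8}$$

where primes denote evaluation at the appended pairs.

*Step 2: the product.* Let $F:=a+d\,b$ and $F^+(f,t):=\max_{\mathcal N(f,t)}F$. Both functions are continuous and positive on $Z$. By Lemma 2(b), $F^+>F$ on the compact set $\{F\ge1\}$. Hence $F<(F^+)^\vartheta$ on that set for some $\vartheta\in(0,1)$. Where $F<1$, we also have $F<F^\vartheta\le(F^+)^\vartheta$. By compactness, $F\le\lambda(F^+)^\vartheta$ on $Z$ for some $\lambda<1$. Appending the maximizers in (8) yields $\Phi(k,k_1)\le\bar v^{-\vartheta}\lambda^{k-k_1}$.

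*Step 3: the sum.* Let $Q(f,t,y):=y\,a+(dy+w)b$, and let $Q^+$ be its maximum over $\mathcal N(f,t)$ for fixed $y$. Then $y_{k_1}=0$ and $y_{k+1}=Q(f_k,t_k,y_k)$. Using (8) with unperturbed pairs gives $y_k\le1$. Using it at time $k+1$, with only the last pair perturbed, gives $Q^+(f_k,t_k,y_k)\le1$.

On the compact set $\{(f,t,y)\in Z\times[0,1]:Q^+\le1\}$ we have $Q<1$. Indeed, $Q=1$ would make $(f,t)$ a local maximizer with $Q\ge y$, contrary to Lemma 2(b). Hence $Q\le\mu<1$ on this set. ∎

### Proofs of the main statements

**Proof of Proposition 1.** If $d+w\le4$, then Lemma 2(a) and induction give $v_k\le1$ in (4). Thus $\kappa\ge4$.

Now let $d+w>361/90$. Consider the sequence that starts with $(1/2,0)$, $(3/4,3/4)$ and then repeats $(10/19,9/10)$. Its finite initial segments are schedules, because $3/4<\phi(1)$, $9/16>9/19$, and

$$\operatorname{artanh}(9/10)=\tfrac12\ln19<1.4723<1+9/19.\tag{9}$$

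For $k\ge2$ we have $a_k=1/10$ and $b_k=81/361$, so $a_k+(d+w)b_k>1$. The increment $v_{k+1}-v_k$ is then a fixed affine function of $v_k$, nonnegative at $0$ and positive at $1$. Since $v_2>0$, the increments stay above a positive constant while $v_k\le1$. Hence $v_k$ eventually exceeds one, and $(d,w)$ is not safe. ∎

**Proof of Theorem 1.** Fix a block $B$, let $R:=R_f[B,B]$, and take a Perron vector of $|R|$ with $\min_jp_j=1$. Then $|R|\boldsymbol p\le4\boldsymbol p$. The block state $\boldsymbol x_k$ obeys

$$\boldsymbol x_{k+1}=\Psi(\boldsymbol x_k,\boldsymbol\alpha_k)+(\boldsymbol i_k\circ\boldsymbol c_k)_B,\qquad\Psi(\boldsymbol x,\boldsymbol\alpha):=\sigma(\boldsymbol\alpha+R\boldsymbol x)\circ\phi(\boldsymbol x).$$

By (I), both $\boldsymbol\alpha_k$ and $(\boldsymbol i_k\circ\boldsymbol c_k)_B$ depend only on the layer input and on earlier blocks. This dependence is globally Lipschitz, and $\Psi$ is $\frac14$-Lipschitz in $\boldsymbol\alpha$.

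Fix $\boldsymbol\alpha$ and $\boldsymbol x,\boldsymbol x'\in[-2,2]^B$. Let $D_j:=|x_j-x'_j|/p_j$ and $D:=\max_jD_j$. Along the segment from $\boldsymbol x'$ to $\boldsymbol x$, parametrized by $[0,1]$, the derivative of $\Psi_j/p_j$ has magnitude at most

$$aD_j+4bD\le aD_j+(1-e^{-8})(1-a)D\le(1-e^{-8})D+e^{-8}(1-t^2)D_j.$$

Here we used Lemma 2(a), $D_j\le D$, and $a\le1-t^2$. The integral of $(1-t^2)D_j$ along the segment is

$$\frac{|\phi(x_j)-\phi(x'_j)|}{p_j}\le\frac{2\phi(p_jD/2)}{p_j}\le2\phi(D/2).$$

The first inequality holds because $\phi'$ is even and decreasing on $[0,\infty)$. The second follows from concavity and $p_j\ge1$. Therefore, uniformly in $\boldsymbol\alpha$,

$$\|\Psi(\boldsymbol x,\boldsymbol\alpha)-\Psi(\boldsymbol x',\boldsymbol\alpha)\|_{[p]}\le D-\chi(D),\qquad\chi(D):=e^{-8}\big(D-2\phi(D/2)\big).$$

Note that $\chi\in\mathcal K_\infty$ and that $\mathrm{id}-\chi$ is increasing.

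For two network trajectories, let $V_k:=\|\boldsymbol x_k-\boldsymbol x'_k\|_{[p]}$. Let $s_k$ be $\|\boldsymbol u_k-\boldsymbol u'_k\|$ plus the largest state difference in earlier blocks at times $k$ and $k+1$. Then $V_{k+1}\le V_k-\chi(V_k)+Cs_k$. If $s_z\le\bar s$ for all $z<k$, induction gives

$$V_k\le\max\big\{(\mathrm{id}-\chi/2)^{k}(V_0),\ \chi^{-1}(2C\bar s)\big\},$$

where the power denotes iteration. Indeed, $X-\chi(X)+C\bar s\le X-\chi(X)/2$ whenever $X\ge\chi^{-1}(2C\bar s)$.

The iterates of $\mathrm{id}-\chi/2$ define a $\mathcal{KL}$ function. By time invariance, the estimate holds from any initial time. Lemma 1, applied to the ordered blocks, completes the proof. ∎

**Proof of Theorem 2.** We construct an unstable 2-periodic orbit of the offending layer. Label as $1$ the head of an input edge that lies on a cycle. Take a shortest path from $1$ to the set $\{m:[R_i]_{1m}\ne0\}$, and label it $1\to2\to\dots\to\ell$, with $\ell=1$ allowed. By minimality:

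- $[R_i]_{1\ell}\ne0$, and $[R_i]_{1m}=0$ for $m<\ell$;
- there is no edge $m\to j$ with $m+1<j\le\ell$.

*Units $j\ge2$ are held constant.* For $j>\ell$, take $h_j=c_j=0$ and $f_j=i_j=1/2$. The row (7) is then $\frac12\boldsymbol e_j^\top$.

For $2\le j\le\ell$, take a small $h_j=\eta>0$, $f_j=1/2$, $i_j\in(1/2,1)$, and $c_j=x/i_j$, where $x:=\eta-\phi(\eta)/2>0$. The row (7) is

$$\tfrac12(1-\phi(\eta)^2)\boldsymbol e_j^\top+\tfrac14\phi(\eta)R_f[j,:]+(1-i_j)\,x\,R_i[j,:]=\tfrac12\boldsymbol e_j^\top+O(\eta).$$

Fix $\eta$ so small that $x<1/2$ and these rows have absolute sum below one for every choice of $i_j$. Then choose $i_j$ so that the entry $(j,j-1)$ is nonzero. Since $j-1\to j$ is an edge, this excludes at most one value.

Let $\bar J$ have these rows for $j\ge2$ and first row $\boldsymbol e_1^\top$. Then $1$ is a simple eigenvalue of both $\bar J$ and $\bar J^2$. Its left eigenvector is $\boldsymbol e_1$, and its right eigenvector $\boldsymbol z$ can be normalized so that $z_1=1$.

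The rows $j>\ell$ of $\bar J\boldsymbol z=\boldsymbol z$ give $z_j=0$. Moreover, $z_\ell\ne0$. Otherwise, rows $\ell,\ell-1,\dots,2$ would give in turn $z_{\ell-1}=0,\dots,z_1=0$, because $\bar J_{j,j-1}\neq0$ and $\bar J_{jm}=0$ for $m<j-1$. Consequently,

$$R_i[1,:]\,\boldsymbol z=[R_i]_{1\ell}\,z_\ell\ne0.$$

*Unit 1 oscillates.* For $0<|\varepsilon|<1/2$, let

$$(h,f,i,c)=\begin{cases}\big(0,\ 1-\varepsilon^2,\ 2|\varepsilon|,\ \tfrac12\operatorname{sign}\varepsilon\big)&\text{at even times},\\[2pt]\big(\varepsilon,\ 1-\varepsilon^2,\ 1-\varepsilon^2,\ -\phi(\varepsilon)\big)&\text{at odd times}.\end{cases}$$

These values satisfy (2). The input gate has sensitivity of order $\varepsilon$ on the outward step and is saturated on the return step, while the damping is only of order $\varepsilon^2$. Precisely, (7) gives

$$J_0=\bar J+\varepsilon\,\boldsymbol e_1R_i[1,:]+O(\varepsilon^2),\qquad J_1=\bar J+O(\varepsilon^2).$$

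By first-order perturbation of a simple eigenvalue, $J_1J_0$ has the eigenvalue

$$1+\varepsilon\,(\boldsymbol e_1^\top\bar J\boldsymbol e_1)\,R_i[1,:]\,\boldsymbol z+O(\varepsilon^2)=1+\varepsilon\,[R_i]_{1\ell}\,z_\ell+O(\varepsilon^2).$$

Its modulus exceeds one for small $\varepsilon$ of the appropriate sign. Lemma 3 completes the proof. ∎

**Proof of Theorem 3.** Assume (I). For a block $B$, let $M:=|R_f[B,B]|$, and let $\boldsymbol p$ be a Perron vector of $K[B,B]^{-1}M$, with eigenvalue $\rho_B$. Put

$$d_j:=M_{jj},\qquad w_j:=\sum_{m\in B\setminus\{j\}}M_{jm}\,p_m/p_j.$$

Then $d_j+w_j=\rho_B\,\kappa(d_j)$. By (5), all pairs $(d_j,w_j)$ are safe if $\rho_B\le1$, and none is safe if $\rho_B>1$. By block triangularity, (F) holds if and only if $\rho_B\le1$ for every block.

*(a)* Interpolate linearly, with a parameter $\theta\in[0,1]$, between two initial states in $\mathcal H$ and between two input sequences in $\mathcal U$. Both sets are convex, so each $\theta$ gives an admissible trajectory. Let $\boldsymbol\delta_k:=\partial\boldsymbol h_k/\partial\theta$ be its variation.

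For a block $B$, let $V_k:=\|(\boldsymbol\delta_k)_B\|_{[p]}$. Let $s_k$ be $\|\boldsymbol u_k-\boldsymbol u'_k\|$ plus the largest norm of the variations of earlier blocks at times $k$ and $k+1$. By (7) and (I), for $j\in B$,

$$\frac{|\delta_{j,k+1}|}{p_j}\le(a_{j,k}+d_jb_{j,k})\frac{|\delta_{j,k}|}{p_j}+w_jb_{j,k}V_k+Cs_k.\tag{10}$$

All preactivations are bounded, so $f_{j,k}\in[\varepsilon,1-\varepsilon]$ and $|c_{j,k}|\le1-\varepsilon$ for a fixed $\varepsilon\in(0,1/2)$. By (2), $t_{j,k+1}\le\phi(1-\varepsilon+f_{j,k}t_{j,k})$. Lemma 4 therefore applies to every $j\in B$, with common constants. Unrolling (10) over $N$ steps gives, for $k\ge k_0+N$,

$$V_k\le(C\lambda^N+\mu)\max_{k-N\le z<k}V_z+C\max_{z<k}s_z.$$

Choose $N$ such that $\mu':=C\lambda^N+\mu<1$. For $k<k_0+N$, boundedness of the Jacobians gives $V_k\le C(V_0+\max_{z<k}s_z)$. Induction then yields

$$V_k\le C\big((\mu')^{k/N}V_0+\max_{z<k}s_z\big)\qquad\text{for all }k.$$

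The same estimate holds from any initial time. By Lemma 1, the variation of the whole network satisfies an exponential bound of the form (1), uniformly in $\theta$. Integrating over $\theta$ proves (a).

*(b)* Sufficiency is part (a), and (I) is necessary by Theorem 2. Suppose that (I) holds and (F) fails, and choose a block with $\rho_B>1$. For each $j\in B$, there is a schedule with $v_N>1$ for the pair $(d_j,w_j)$.

Divide one period into consecutive time slots, one for each $j\in B$, with the lengths of these schedules. During its slot, unit $j$ follows its schedule, with $f_j=f_k$ and $h_j=s_js'_j\operatorname{artanh}t_k$. Outside its slot, it has $h_j=0$ and $f_j=1-\varepsilon$. Units outside $B$ have $h_j=0$ and $f_j=1/2$. This defines a periodic orbit, since $-1<\operatorname{artanh}t_{k+1}-f_kt_k<1$, with the convention $t_N=0$.

Write $S'_B:=S'[B,B]$. By (7), (I), and balance,

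$$S'_B\,J_k[B,B]\,S'_B=\operatorname{diag}(a_{j,k})+\operatorname{diag}(b_{j,k})\,M.$$

As $\varepsilon\to0$, the rows of units outside their slot tend to rows of the identity. Let $\Pi\ge0$ be the limiting product over one period, and apply its factors successively to $\boldsymbol p$.

During slot $j$, only coordinate $j$ changes. It starts at $p_j$, and by induction over the slots every other coordinate $m$ is at least $p_m$. Comparison with (4) shows that coordinate $j$ ends at a value of at least $v_Np_j>p_j$. Hence $\Pi\boldsymbol p>\boldsymbol p$ and $\rho(\Pi)>1$.

By continuity and block triangularity, $\rho(J_{P-1}\cdots J_0)>1$ for small $\varepsilon>0$, where $P$ is the period. Lemma 3 applies with $n_u=P$.

*(c)* By Theorem 2, we may assume (I). In the given layer, take $f_j=10/19$ and $h_j=s_js'_j\operatorname{artanh}(9/10)$ for all $j$. By (9), this defines a 1-periodic orbit. The diagonal blocks of $S'J_0S'$ are $\frac1{10}I+\frac{81}{361}|R_f[B,B]|$. Therefore

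$$\rho(J_0)=\tfrac1{10}+\tfrac{81}{361}\rho(|R_f|)>1,$$

and Lemma 3 applies. ∎

**Proof of Corollary 1.** For sufficiency, repeat the proof of Theorem 3(a) with the blocks and the quantities $\boldsymbol p,d_j,w_j$ of $(M_f,M_i)$. Inequality (10) remains valid whenever $|R_f|\le M_f$ and $|R_i|\le M_i$. For necessity, apply Theorem 3(b) to $(M_f,M_i)$ itself, noting that $M_f$ is balanced.

An acyclic pattern gives (I) and $\rho(|R_f|)=0$. If the pattern has a cycle, set all free entries to $5$. Then either (I) fails or $\rho(|R_f|)\ge5>361/90$. ∎

**Proof of Theorem 4.** *(a)* The norm of the matrix in (6) is at most the left-hand side of (3), so (3) implies (6).

Assume (6) and fix a layer. There are $\boldsymbol p>0$ and $\lambda\in(0,1)$ such that $r_j:=(|R_f|\boldsymbol p)_j/p_j$ and $q_j:=(|R_i|\boldsymbol p)_j/p_j$ satisfy $r_j/4+gq_j\le\lambda$. We construct weights $\pi_{j,k}\in[1/2,1]$ for which

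$$a_k\pi_k+r\,b_k+q\,|\zeta_k|\le\pi_{k+1}-(1-\lambda)(1-a_k),\tag{11}$$

where the index $j$ is omitted.

*Case $g=\frac14\bar\phi(1+e^\omega)$.* Take $\pi_k=1$. Then (11) follows from Lemma 2(a) and

$$|\zeta_k|\le\bar\phi/4=g(1-\bar\sigma_f)\le g(1-a_k).$$

*Case $g=1+e^{\omega/2}$.* Here $q<1/2$, and we take $\pi_k:=1-q+q\,t_k$. Let $x:=|i_kc_k|$. Then $x\le i_k$, and (2) gives $x\le|h_{k+1}|+f_kt_k$. Since $x(1-x)\le\phi(x)$ on $[0,1]$ and $\phi$ is subadditive on $[0,\infty)$,

$$|\zeta_k|=(1-i_k)x\le x(1-x)\le\phi(x)\le t_{k+1}+f_kt_k.$$

Furthermore, $1-a_k=(1-f_k)+f_kt_k^2\ge2t_k\sqrt{f_k(1-f_k)}$ and $f_k/(1-f_k)\le e^\omega$. These give

$$(a_k+f_k)t_k\le2f_kt_k\le e^{\omega/2}(1-a_k).$$

Combining these bounds with Lemma 2(a), the left-hand side of (11) is at most

$$a_k(1-q)+(1-a_k)\big(r/4+q\,e^{\omega/2}\big)+q\,t_{k+1}\le a_k(1-q)+(1-a_k)(\lambda-q)+q\,t_{k+1}.$$

The last expression equals the right-hand side of (11).

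In both cases, take the variation $\boldsymbol\delta_k$ as in the proof of Theorem 3(a), and set $V_k:=\max_j|\delta_{j,k}|/(p_j\pi_{j,k})$. From (7), (11), and $1/2\le\pi_{j,k}\le1$, we obtain

$$V_{k+1}\le\big(1-(1-\lambda)(1-\bar\sigma_f)\big)V_k+C\,\|\partial\tilde{\boldsymbol u}_k/\partial\theta\|.$$

The quantity $V_k$ is uniformly equivalent to $\|\boldsymbol\delta_k\|$. Applying Lemma 1 to the layers and integrating over $\theta$ proves (a).

*(b)* Let $\varepsilon:=e^{-\omega/2}$, so that $f=1/(1+\varepsilon^2)$. Let $h$ alternate between $-\operatorname{artanh}\varepsilon$ and $\operatorname{artanh}\varepsilon$. This requires $ic=x$ on the upward step and $ic=-x$ on the downward step, where

$$x:=\operatorname{artanh}\varepsilon+f\varepsilon=2\varepsilon+O(\varepsilon^3).$$

For large $\omega$ we have $x<1$, and any $i_0,i_1\in(x,1)$ define an orbit. With $a=(1-\varepsilon^2)/(1+\varepsilon^2)$, (7) gives

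$$J_1J_0=\big(a-R_i(1-i_1)x\big)\big(a+R_i(1-i_0)x\big).$$

As $i_0\downarrow x$ and $i_1\uparrow1$, this product tends to $a\big(a+R_i\,x(1-x)\big)$. The limit exceeds one when

$$R_i>q(\omega):=\frac{4\varepsilon^2}{(1-\varepsilon^4)\,x(1-x)}=(2+o(1))\,e^{-\omega/2}.\tag{12}$$

Lemma 3 then applies. Since $f$ is constant and $R_f=0$, the realization has $W_f=0$ and $b_f=\omega$, as required. ∎
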